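\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{fullpage}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof for Reachable Assignments on Trees\\ under Dichotomous Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study exchanges among $n$ agents who sit at the vertices of a tree and hold one item each. Two neighbors may exchange their items if each accepts the item of the other. Ito et al.\ (2022) showed that reachability between two assignments is decidable in polynomial time in this setting. The core of their work is the following theorem: if the agents accepting each item form a subtree, and any $k$ items with $0<k<n$ are accepted by more than $k$ agents in total, then all assignments are reachable from one another. We prove this theorem in less than a page, with no induction on the tree and no matching theory, and derive an elementary $O(n^3)$-time decision algorithm for trees. A variant of the argument shows that, on a tree, every reachable assignment can be reached by $O(n^2)$ exchanges. This answers a question of Ito et al.
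\end{abstract}

\section{Introduction}

\subsection{Our Contributions}

We study the following reachability problem, due to Ito, Kakimura, Kamiyama, Kobayashi, Nozaki, Okamoto, and Ozeki~\cite{IKKKNOO22}. There are $n$ agents, who form the vertices of a communication graph, and $n$ items. Every agent accepts some of the items, and must hold exactly one acceptable item at all times. In one move, two adjacent agents exchange their items. The task is to decide whether such moves lead from one given assignment to another.

The main theorem of~\cite{IKKKNOO22} concerns trees. Call a nonempty set of items \emph{stable} if its size equals the number of agents who accept at least one of its members. The theorem says that if the communication graph is a tree, the agents accepting each item induce a subtree, and no proper subset of the items is stable, then any assignment is reachable from any other. The proof in~\cite{IKKKNOO22}, the only one we know of, is an induction with two main cases and nine lemmas. It shrinks a subtree, lifts exchanges from the smaller tree, and applies Hall's marriage theorem several times.

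Our main contribution is a short proof of the same statement (Theorem~\ref{thm:char}). Every item selects an edge along which it can move. A tree has fewer edges than there are items, so two items select the same edge and can be exchanged. An item whose positions in the two assignments differ heads for its target, while every other item tours its whole subtree, moving in both assignments at once. Either the two assignments get closer, or the touring goes on forever. In the latter case, the items that never stop form a proper stable set.

We then recover the polynomial-time algorithm of~\cite{IKKKNOO22} for trees (Theorem~\ref{thm:alg}), using graph search in place of submodular function minimization. Ito et al.\ also asked whether a polynomial number of exchanges suffices for every yes-instance on a tree. By changing the way the touring items move, we show that $O(n^2)$ exchanges suffice (Theorem~\ref{thm:length}); this order is attained on paths. The first two theorems do not depend on the third.

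\subsection{Backgrounds}

Gourv\`es, Lesca, and Wilczynski~\cite{GLW17} studied exchanges along a graph for agents with strict preferences. In their model, reachability of an assignment is $\mathsf{NP}$-complete, but is decidable in polynomial time on trees. M\"uller and Bentert~\cite{MB20} added an algorithm for cycles and a hardness proof for complete graphs. For dichotomous preferences, Ito et al.~\cite{IKKKNOO22} complemented their results on trees with $\mathsf{PSPACE}$-completeness on complete graphs. That result is a direct translation of a theorem of Bonamy et al.~\cite{BBHIKMMW19}, and we do not revisit it.

When everybody accepts everything, the moves are those of \emph{token swapping}, and we borrow from the algorithms for token swapping on trees. Our operations (S1) and (S2) below are due to Akers and Krishnamurthy~\cite{AK89}, who showed that without restrictions one of them is always available until the target is reached. Biniaz et al.~\cite{BJL19} call them a \emph{happy swap} and a \emph{shove}. They also note that these operations push a token off its path only to neighbors of its destination, a fact that we use in Section~\ref{sec:length}. Building the sequence from both ends goes back to Vaughan and Portier~\cite{VP95}; see~\cite[Section~2.4]{BJL19}. In our problem a shove may be unacceptable, and the tours are what we add to overcome this.

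Two further ingredients are standard. Examining the objects that move infinitely often is a familiar device for chip-firing games (see, e.g.,~\cite{BLS91}). The description of stable sets by a digraph in Section~\ref{sec:alg} is the one behind the Dulmage--Mendelsohn decomposition~\cite{DM58}, and the idea of cutting the tree around a stable set is taken from~\cite{IKKKNOO22}.

\section{Preliminaries}

We mostly follow the notation of~\cite{IKKKNOO22}. Let $N$ be a set of $n$ agents, $M$ a set of $n$ items, and $G=(N,E)$ an undirected graph. We regard an edge as a set of two agents, and write $\dist$ for the distance in $G$. The agents who accept an item $j$ form a set $N_j\subseteq N$, which induces the subgraph $G[N_j]$. For $X\subseteq M$, put $N_X=\bigcup_{j\in X}N_j$.

An \emph{assignment} is a bijection $a\colon N\to M$ with $i\in N_{a(i)}$ for all $i\in N$. An \emph{exchange} swaps the items at the two ends of an edge, provided that the result is again an assignment. We say that $a$ can be \emph{reconfigured} to $b$ if some sequence of exchanges turns $a$ into $b$. Since exchanges can be undone, this is an equivalence relation.

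We always assume that an assignment $a$ exists. Then $a^{-1}(X)\subseteq N_X$, and so $|N_X|\ge |X|$ for all $X\subseteq M$. A nonempty set $X$ with $|N_X|=|X|$ is called \emph{stable}, and it is \emph{proper} if $X\ne M$.

\section{Trees: A Characterization}
\label{sec:char}

This section contains the whole proof of the main theorem.

\begin{theorem}[Ito et al.~\cite{IKKKNOO22}]
\label{thm:char}
Let $G$ be a tree, let $G[N_j]$ be connected for all $j\in M$, and assume that $M$ has no proper stable subset. Then any two assignments can be reconfigured to each other.
\end{theorem}

We may assume that $n\ge2$. No single item is stable, so each subtree $G[N_j]$ has at least two vertices. For a pair $(a,b)$ of assignments, put
\[
d_j=\dist\bigl(a^{-1}(j),\,b^{-1}(j)\bigr),
\]
and call the item $j$ \emph{settled} if $d_j=0$.

A \emph{step} modifies the pair $(a,b)$ as follows. Every item $j$ selects an edge of $G[N_j]$ incident to $a^{-1}(j)$. A settled item may select any such edge. An unsettled item selects the first edge of the path from $a^{-1}(j)$ to $b^{-1}(j)$; this path lies in the subtree $G[N_j]$ because its ends do. As there are $n$ items and $n-1$ edges, two items $j$ and $k$ select the same edge $e$, say with $d_j\ge d_k$. The two ends of $e$ hold $j$ and $k$ in $a$, and both ends accept both items. Hence we can do the following.
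\begin{enumerate}[(S1)]
\item If $d_k>0$, exchange $j$ and $k$ in $a$. Both $d_j$ and $d_k$ drop by one.
\item If $d_j>d_k=0$, exchange $j$ and $k$ in $a$. The distances $(d_j,0)$ become $(d_j-1,1)$. Here $d_j\ge2$, since the next agent on the path of $j$ is $b^{-1}(k)$, which differs from $b^{-1}(j)$.
\item If $d_j=d_k=0$, exchange $j$ and $k$ in both $a$ and $b$. No distance changes.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:char}]
Suppose that there is a pair $(a,b)$ such that $a$ cannot be reconfigured to $b$, and choose one that minimizes $\sum_j d_j^2$. A step turns a counterexample into a counterexample. Both (S1) and (S2) decrease the sum, the latter because $(d-1)^2+1<d^2$ for $d\ge2$, while (S3) preserves it. Thus, in any sequence of steps starting from $(a,b)$, only (S3) occurs. In particular, settled items stay settled and unsettled items never move.

For each settled item $j$, fix an infinite walk in $G[N_j]$ that starts at $a^{-1}(j)$ and visits every agent of $N_j$ infinitely often. Perform steps forever, where each settled item selects the next edge of its walk, and advances along the walk whenever it is exchanged. Let $X$ be the set of items that move infinitely often. Then $X\neq\emptyset$, and $X\ne M$ because some item is unsettled.

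From some time on, the items outside $X$ stay with $n-|X|$ fixed agents. None of these agents belongs to $N_X$, since every agent of $N_X$ receives an item of $X$ infinitely often. Therefore $|N_X|\le|X|$, and $X$ is a proper stable subset, a contradiction.
\end{proof}

\section{Trees: Algorithm}
\label{sec:alg}

We now drop all assumptions on the sets $N_j$. The following theorem, with an unspecified polynomial running time, is Theorem~2 of~\cite{IKKKNOO22}.

\begin{theorem}
\label{thm:alg}
If $G$ is a tree, then whether an assignment $a$ can be reconfigured to an assignment $b$ can be decided in $O(n^3)$ time.
\end{theorem}

Let $D$ be the digraph on $N$ that has an arc from $i$ to $i'$ whenever $i'\in N_{a(i)}$. A nonempty set $X\subseteq M$ is stable exactly when $N_X=a^{-1}(X)$, that is, when no arc of $D$ leaves $a^{-1}(X)$.

\begin{lemma}
\label{lem:unused}
No exchange uses an edge of $G$ whose ends lie in different strongly connected components of $D$.
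\end{lemma}

\begin{proof}
Name the ends $u$ and $v$ so that $v$ is not in the set $R$ of agents reachable from $u$ in $D$. No arc leaves $R$, so $X=a(R)$ satisfies $N_X=R$ and $|X|=|R|$. Hence every assignment gives the agents of $R$ precisely the items of $X$. Thus $u$ always holds an item of $X$, and $v$ accepts no such item.
\end{proof}

The algorithm shrinks the sets $N_j$ and deletes edges of $G$ as follows.
\begin{enumerate}[Step 1.]
\item For each item $j$, replace $N_j$ by the vertex set of the component of $G[N_j]$ containing $a^{-1}(j)$.
\item Construct $D$ from the current sets $N_j$. If some edge of $G$ joins different strongly connected components of $D$, delete it and return to Step~1.
\item Answer Yes if $b^{-1}(j)\in N_j$ for all items $j$, and No otherwise.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
There are at most $n$ rounds, each taking $O(n^2)$ time. Step~1 does not change the set of exchange sequences starting from $a$, because an item $j$ moves only along edges of $G[N_j]$. Neither does Step~2, by Lemma~\ref{lem:unused}. So the answer No is correct.

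Suppose that the answer is Yes, and let $K$ be the vertex set of a component of the final forest $G$. For each $j\in a(K)$, the graph $G[N_j]$ is connected and hence $N_j\subseteq K$. In particular, $b(K)=a(K)$. Moreover, $K$ lies in one strongly connected component of $D$, so an arc leaves every nonempty proper subset of $K$. This means that $a(K)$ has no proper stable subset. Thus the instance with agents $K$ and items $a(K)$ satisfies the assumptions of Theorem~\ref{thm:char}, and we can reconfigure $a$ to $b$ one component at a time.
\end{proof}

\section{Trees: Number of Exchanges}
\label{sec:length}

The steps of Section~\ref{sec:char} also yield short sequences, once the settled items are given destinations instead of tours.

\begin{theorem}
\label{thm:length}
If $G$ is a tree and $a$ can be reconfigured to $b$, then this can be done with $O(n^2)$ exchanges.
\end{theorem}

The order is best possible: if $G$ is a path and everybody accepts everything, then reversing the items takes $\binom n2$ exchanges, one for each inversion.

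The proof of Theorem~\ref{thm:alg} splits a yes-instance into instances on disjoint sets of agents, each satisfying the assumptions of Theorem~\ref{thm:char}. We therefore make these assumptions, with $n\ge2$, for the rest of the section. For an item $f$, a \emph{labeling missing $f$} is a bijection $\beta\colon M\setminus\{f\}\to E$ such that $\beta(j)\subseteq N_j$ for all $j\ne f$. We find labelings by Hall's marriage theorem~\cite{H35}: a finite family of finite sets has distinct representatives if, for every $k$, any $k$ of the sets contain at least $k$ elements in total.

\begin{lemma}
\label{lem:labelings}
There are labelings $\beta_1,\dots,\beta_{2n-1}$, missing items $f_1,\dots,f_{2n-1}$ respectively, such that every item occurs among the $f_t$, and $\beta_t$ and $\beta_{t+1}$ agree on $M\setminus\{f_t,f_{t+1}\}$ for all $t<2n-1$.
\end{lemma}

\begin{proof}
For $X\subseteq M$, let $(N_X,E_X)$ be the union of the subtrees $G[N_j]$ with $j\in X$. The components of this forest partition $X$, and the component belonging to a part $Y$ has $|N_Y|-1$ edges. If $X\ne M$, then $Y$ is not stable, so $|N_Y|-1\ge|Y|$. Summing over the parts gives
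\begin{equation}
\label{eq:hall}
|E_X|\ge|X|\qquad\text{for all } X\subsetneq M.
\end{equation}
Fix an item $f$. By~\eqref{eq:hall}, Hall's theorem, and $|E|=n-1$, there is a labeling $\beta$ missing $f$.

Draw an arc from an item $j$ to an item $k\ne f$ whenever $\beta(k)\subseteq N_j$. The set $X$ of items reachable from $f$ satisfies $E_X\subseteq\beta(X\setminus\{f\})$, so $X=M$ by~\eqref{eq:hall}. Hence the arcs contain a spanning tree $T$ directed away from $f$. For an item $k$, modify $\beta$ by giving $j$ the edge $\beta(j')$ for every arc $(j,j')$ on the path of $T$ from $f$ to $k$, and giving $k$ no edge. The result is a labeling missing $k$. The labelings obtained for two neighbors in $T$ agree on all other items. It thus suffices to list the items along a closed walk that traverses each edge of $T$ twice.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:length}]
We run phases $t=1,\dots,2n-1$. In phase $t$, we perform steps on $(a,b)$ as long as $f_t$ is unsettled. A settled item $j$, which then differs from $f_t$, selects $\beta_t(j)$ if this edge is incident to $a^{-1}(j)$. Otherwise it selects the first edge of the path from $a^{-1}(j)$ toward $\beta_t(j)$.

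The sum $\sum_j\max\{2d_j-1,0\}$ is initially at most $2n^2$. It decreases under (S1) and (S2), and does not change under (S3). So there are at most $2n^2$ steps of the first two types in total. To count the others, consider during phase $t$ the nonnegative integer
\[
\Psi=\sum_{j\ne f_t}\dist\bigl(a^{-1}(j),\,\beta_t(j)\bigr),
\]
where the distance to an edge is the distance to its nearer end. When a settled item $j$ crosses its selected edge, its term stays zero if that edge is $\beta_t(j)$, and drops by one otherwise. Since $\beta_t$ is injective, every step (S3) decreases $\Psi$. On the other hand, $\Psi$ is initially at most $n^2$, grows by at most $2$ under (S1) or (S2), and grows by at most $n$ at a change of phase by Lemma~\ref{lem:labelings}. Hence there are at most $n^2+4n^2+2n^2=7n^2$ steps (S3). In particular, every phase ends.

Each item is settled at the end of some phase, and the only way for $d_j$ to increase is from $0$ to $1$. So the final pair $(a',b')$ has $d_j\le1$ for all $j$. The permutation $(b')^{-1}\circ a'$ therefore maps each agent to itself or to a neighbor, and it has no cycle of length three or more because $G$ is a tree. Thus at most $n/2$ exchanges on disjoint edges turn $a'$ into $b'$. Going from $a$ to $a'$, then to $b'$, and then undoing the exchanges made in $b$, we reach $b$ with $O(n^2)$ exchanges.
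\end{proof}

\section{Concluding Remarks}

Our proof of Theorem~\ref{thm:char} uses two properties of trees: there are fewer edges than items, and a connected subgraph contains a shortest path between any two of its vertices. Both can fail once the graph has a cycle, so other communication graphs call for additional ideas. For trees, Theorem~\ref{thm:length} gives the worst-case order of the number of exchanges, but the sequence it constructs need not be a shortest one. It would be interesting to know how well a shortest sequence can be approximated.

\end{document}
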